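# Negative edge weights in the spectral approach to bandwidth and separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The condition number of a weighted Laplacian gives lower bounds on the bandwidth and on the vertex separators of a graph. We determine the largest gain that negative weights can bring. Every positive semidefinite Laplacian $L$ with real edge weights on $n$ vertices is dominated, in the semidefinite order, by a Laplacian with nonnegative weights on the same edges and with norm $O(\log n)\|L\|$. For connected graphs with at most $n$ vertices and degrees at most $\Delta$, the largest factor by which negative weights can reduce the optimal condition number is $\Theta(\min\{\log n,\sqrt\Delta\})$. We also prove a bound independent of $n$, and give applications to distributed averaging and to Markov chains for ground states of Hermitian matrices.

**Keywords:** Laplacian eigenvalues, negative weights, condition number, vertex separator, fastest mixing Markov chain

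**Math. Subj. Class. (2020):** 05C50, 05C78, 60J10, 90C22.

## 1 Introduction

Two of the eigenvalue bounds of Helmberg, Mohar, Poljak and Rendl [8] depend only on the condition number $\gamma=\lambda_n/\lambda_2$ of the Laplacian. If a connected graph $G$ has order $n$ and bandwidth $\sigma_\infty(G)$, and $(S_1,S_2,S_3)$ is a partition of its vertices in which $S_3$ separates $S_1$ from $S_2$, then

$$\sigma_\infty(G)\ge \frac n\gamma-1,\qquad |S_3|\ge\frac{4\gamma}{(\gamma-1)^2}\,\frac{|S_1||S_2|}{n}. \tag{1}$$

See also Haemers [6, 7]. The left-hand sides do not depend on edge weights, so one may choose weights that make $\gamma$ small. The weights may have either sign, provided the Laplacian is positive semidefinite and $\lambda_2>0$. Let $\gamma_\pm(G)$ be the least condition number attainable with real weights, and $\gamma_+(G)$ the least attainable with nonnegative weights.

Much is known about $\gamma_+$. Up to a factor 2 it is the relaxation time of the fastest mixing Markov chain of Boyd, Diaconis and Xiao [1]. It has a geometric dual [16] and satisfies Cheeger inequalities for vertex expansion [10, 12, 15]. In the same way, $\gamma_\pm$ governs the fastest averaging iteration of Xiao and Boyd [17], who observed that optimal weights can be negative.

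To our knowledge, only two general comparisons were available. Deleting the negative weights gives $\gamma_+=O(\sqrt\Delta\,\gamma_\pm)$, where $\Delta$ is the maximum degree. Combining (1) with [10, 12] gives $\gamma_+=O(\gamma_\pm^2\log(2\Delta))$. Both leave room for negative weights to gain a power of $n$. We prove that

$$\frac{\gamma_+(G)}{\gamma_\pm(G)}\le C\min\Big\{\log n,\ \sqrt\Delta,\ \log(2\gamma_\pm)\log(2\Delta)\Big\} \tag{2}$$

for every connected graph with $n\ge2$, and that each of the three terms is attained up to a constant factor. The first term comes from our main result, Theorem 7. It replaces a positive semidefinite Laplacian by a larger one with nonnegative weights, and therefore applies to all eigenvalues at once.

Section 2 proves an inequality for vector-valued functions on a graph. Section 3 uses it to remove negative weights. Applications to averaging and to ground states are given in Section 4. Section 5 constructs the graphs on which (2) is tight.

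## 2 The tools

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line, and logarithms are natural. Powers of 2 and of 8 may have negative exponents.

Let $G=(V,E)$ have order $n\ge2$. Let $L$ be the Laplacian of real edge weights $w_{xy}$, so that $L_{xy}=-w_{xy}$ on edges, the other off-diagonal entries vanish, and $Lu=0$ for the all-ones vector $u$. We also allow vertex masses $m_x>0$, put $M=\operatorname{diag}(m)$, and assume

$$0\preceq L\preceq M. \tag{3}$$

For maps $a,b$ from $V$ to a real Hilbert space write

$$Q(a,b)=\sum_{x,y}L_{xy}\langle a_x,b_y\rangle,\qquad Q(a)=Q(a,a)=\sum_{xy\in E}w_{xy}|a_x-a_y|^2,\qquad \|a\|^2=\sum_xm_x|a_x|^2 .$$

By (3) we have $Q(a)\le\|a\|^2$, and the Cauchy–Schwarz inequality gives

$$|Q(a,b)|\le\|a\|\,Q(b)^{1/2}\le\|a\|\,\|b\|. \tag{4}$$

We say that $r:V\to[0,\infty)$ *covers* a map $p$ if $|p_x-p_y|\le\max\{r_x,r_y\}$ for every edge $xy$.

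**Theorem 1** *Assume (3), and let $r$ cover a map $p$ from $V$ to a Hilbert space.*

*(a) $Q(p)\le C\log n\,\|r\|^2$.*

*(b) If $p$ is real-valued and the nonzero values of $r$ lie in an interval $[\varepsilon t,t]$, where $0<\varepsilon\le1$, then $Q(p)\le C\log(2/\varepsilon)\,\|r\|^2$.*

The idea is to write squared edge lengths as inner products. This bounds $Q(p)$ in terms of the square root of $Q(b)$ for a new map $b$. If a multiple of $r$ covers $b$, the estimate can be applied to an extremal $p$ and solved.

Rounding up, we assume that the nonzero values of $r$ are powers of 8. We call them *levels*.

**Lemma 2** *Let $q$ be a map covered by a multiple of $r$, and let $B>0$. Suppose that for each level $s$ there are Hilbert-valued maps $a^s,b^s,\tilde a^s,\tilde b^s$ on $V$ with $|a^s_x|,|\tilde a^s_x|\le s$ and $|b^s_x|,|\tilde b^s_x|\le Bs$. Suppose also that, whenever $r_x=s$ and $y$ is equal or adjacent to $x$,*

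$$|q_x-q_y|^2=\begin{cases}\langle a^s_x,b^s_y\rangle&\text{if } r_y<s,\\ \langle\tilde a^s_x,\tilde b^s_y\rangle&\text{if } r_y=s.\end{cases}$$

*Then*

$$Q(q)\le\|r\|\Big(\sum_sQ(b^s)\Big)^{1/2}+2B\|r\|^2 .$$

**Proof.** We may set $a^s,\tilde a^s,\tilde b^s$ to zero outside $\{r=s\}$. Let $\hat b^s$ equal $b^s$ on $\{r\ge s\}$ and zero elsewhere. Grouping the edges by the larger value of $r$ at their ends gives

$$Q(q)=\sum_s\Big(-Q(a^s,b^s)+Q(a^s,\hat b^s)-\tfrac12Q(\tilde a^s,\tilde b^s)\Big).$$

Both $\sum_s\|a^s\|^2$ and $\sum_s\|\tilde a^s\|^2$ are at most $\|r\|^2$. Moreover $\sum_s\|\tilde b^s\|^2\le B^2\|r\|^2$, and summing a geometric series gives $\sum_s\|\hat b^s\|^2\le\frac{64}{63}B^2\|r\|^2$. Now apply (4) and the Cauchy–Schwarz inequality. □

The inner products will come from folding the real line. For $\ell>0$ and $i\in\{0,1,2,3\}$ let

$$\tau_{\ell,i}(t)=\operatorname{dist}(t,\,2i\ell+8\ell\mathbb Z).$$

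This function is 1-Lipschitz, takes values in $[0,4\ell]$, and has slope 1 on $[2i\ell,2i\ell+4\ell]+8\ell\mathbb Z$. Hence

$$\text{for every } t_0 \text{ there is an } i \text{ such that } \tau_{\ell,i}(t)-t \text{ is constant on } [t_0-\ell,\,t_0+\ell]. \tag{5}$$

This is enough for part (b). In part (a), both the number of levels and the dimension must be paid for with a single logarithm. We charge them to the local growth of the point set, as in the measured descent of Krauthgamer, Lee, Mendel and Naor [11]. The square root of the growth appears here as it does in the Euclidean partitions of Charikar et al. [4].

For the next three lemmas fix a nonempty set $P\subset\mathbb R^n$ of at most $n$ points. Let $N(z,t)$ be the number of points of $P$ within distance $t$ of $z$. Given $R>0$ and $v\in P$, let $D(v)$ be the least $D\in\{4R,8R,16R,\dots\}$ such that

$$N(v,2t)\le e^{t^2/(8R^2)}N(v,t)\qquad\text{for all } t\in\{2D,4D,8D,\dots\}. \tag{6}$$

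By minimality,

$$D(v)=D>4R\quad\Longrightarrow\quad (D/R)^2<8\log\frac{N(v,2D)}{N(v,D)}. \tag{7}$$

In particular $D(v)^2\le CR^2\log n$ for all $v$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$.

**Lemma 3** *For every $R>0$ there is a 2-Lipschitz map $\phi:\mathbb R^n\to\mathbb R^n$ with the following properties for each $v\in P$, where $D=D(v)$.*

*(i) If $|z-v|\le R$, then $|z-\phi(z)|\le C_1D$, with an absolute constant $C_1$.*

*(ii) The variable $Z_v=\max\{|\langle\xi,\phi(z)-v\rangle|/D:\ z\in P,\ |z-v|\le R\}$ satisfies $\mathbb E\,e^{Z_v}\le C$.*

**Proof.** For $\zeta\in\mathbb R^n$ let $\mu_\zeta$ be the probability measure on $P$ with $\mu_\zeta(y)$ proportional to $\exp(-|y-\zeta|^2/R^2)$, and let $F(\zeta)$ be its mean. We first show that for each $a\ge0$,

$$|\zeta-v|\le aD\quad\Longrightarrow\quad\sum_{y\in P}\mu_\zeta(y)\,e^{|y-v|^2/D^2}\le C(a). \tag{8}$$

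Consider a shell $t<|y-v|\le2t$, where $t=2^jD\ge4(a+2)D$. By (6) it contains at most $N(v,2D)e^{t^2/(6R^2)}$ points, each at distance at least $3t/4$ from $\zeta$. The $N(v,2D)$ points within $2D$ of $v$ are within $t/4$ of $\zeta$. The shell therefore has measure at most

$$\exp\Big(\big(\tfrac16-\tfrac9{16}+\tfrac1{16}\big)t^2/R^2\Big)=e^{-t^2/(3R^2)}.$$

On the shell the exponential in (8) is at most $e^{t^2/(4R^2)}$, since $D\ge 4R$. So all these shells together contribute at most an absolute constant. The remaining points lie within $8(a+2)D$ of $v$, and (8) follows.

A direct calculation of relative entropies gives

$$\mathrm{KL}(\mu_\zeta\|\mu_{\zeta'})+\mathrm{KL}(\mu_{\zeta'}\|\mu_\zeta)=2R^{-2}\langle\zeta-\zeta',F(\zeta)-F(\zeta')\rangle. \tag{9}$$

Thus $F$ is monotone, and we use Minty's parametrization [14]. The continuous map $F$ takes values in the convex hull of $P$. By Brouwer's theorem, for each $z$ there is a $\zeta$ with $\zeta+F(\zeta)=2z$. For two such pairs $(z,\zeta)$ and $(z',\zeta')$, the vectors $\zeta-\zeta'$ and $F(\zeta)-F(\zeta')$ have sum $2(z-z')$ and a nonnegative inner product. So each has length at most $2|z-z'|$, and their inner product is at most $|z-z'|^2$. It follows that $\zeta=\zeta(z)$ is unique, that $\zeta(z)$ and $\phi(z):=F(\zeta(z))$ are 2-Lipschitz, and by (9) that

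$$\mathrm{KL}(\mu_{\zeta(z)}\|\mu_{\zeta(v)})\le2\qquad\text{if } |z-v|\le R. \tag{10}$$

By (8) with $a=0$ we have $|F(v)-v|\le CD$. The point $z_0=(v+F(v))/2$ satisfies $\zeta(z_0)=v$, so

$$|v-\phi(v)|=|\zeta(v)-v|\le2|v-z_0|\le CD.$$

This implies (i), and shows that (8) applies to $\zeta(v)$ with an absolute constant $a$.

Finally, the entropy inequality $\int h\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^h\,d\nu$ and (10) give

$$Z_v\le2+\log\sum_{y\in P}\mu_{\zeta(v)}(y)\,e^{|\langle\xi,y-v\rangle|/D}.$$

Since $\mathbb E\,e^{|\langle\xi,y-v\rangle|/D}\le2e^{|y-v|^2/(2D^2)}$, part (ii) follows from (8). □

For $z\in P$ put $\rho(z,D)=\log\big(N(z,4D)/N(z,D/2)\big)$. When $R$ is a power of 2, let $\kappa_R(z)$ be the sum of $(D/R)^2$ over all powers $D>4R$ of 2 that satisfy $(D/R)^2\le8\rho(z,D)$. Summing first over $R$, and then telescoping over $D$, we obtain

$$\sum_R\kappa_R(z)\le\frac{32}{3}\sum_D\rho(z,D)\le32\log n. \tag{11}$$

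**Lemma 4** *Let $R$ be a power of 2 and let $X\subseteq P$. There are maps $\alpha$ on $X$ and $\beta$ on $P$, with values in a Hilbert space, such that:*

*(i) $\langle\alpha(v),\beta(z)\rangle=|v-z|^2$ whenever $|v-z|\le R$;*

*(ii) $|\alpha(v)|\le R$ and $|\beta(z)|\le CR\log n$;*

*(iii) $|\beta(z)-\beta(z')|^2\le C(\kappa(z)+\kappa(z'))\,|z-z'|^2$, where $\kappa(z)=\kappa_R(z)+\mathbf 1[\operatorname{dist}(z,X)<2R]$.*

**Proof.** Fix $D$ such that $X_D=\{v\in X:D(v)=D\}$ is nonempty. Let $e(z)$ be the nearest point to $z-\phi(z)$ in the ball of radius $C_1D$ about the origin. This map is 3-Lipschitz.

On the triples $(\xi,j,i)$, with $j\in\{1,2,\dots\}$ and $i\in\{0,1,2,3\}$, let $\nu$ be the product of Gaussian measure, the weights $j^{-6}$, and counting measure. For $z\in P$ define a function of $(\xi,j,i)$ by

$$h_z=\tau_{jD,i}\big(\langle\xi,\phi(z)\rangle\big)+\langle\xi,e(z)\rangle .$$

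Since $\sum_j j^{4}j^{-6}$ converges,

$$\|h_z\|_{L^4(\nu)}\le CD,\qquad\|h_z-h_{z'}\|_{L^4(\nu)}\le C|z-z'|. \tag{12}$$

Let $v\in X_D$. For each $\xi$ select the least $j\geq1$ with $j\ge Z_v$, and then the least $i$ given by (5) for $\ell=jD$ and $t_0=\langle\xi,v\rangle$. Let $\omega_v$ equal $j^6$ on the selected triples and zero elsewhere. Lemma 3(ii) gives $\|\omega_v\|_{L^4(\nu)}\le C$.

If $z\in P$ and $|z-v|\le R$, then $e(z)=z-\phi(z)$ by Lemma 3(i). Hence $h_z-h_v=\langle\xi,z-v\rangle$ on the selected triples, and

$$\int\omega_v\,(h_z-h_v)^2\,d\nu=|z-v|^2. \tag{13}$$

Let $\chi_D$ be a $(4/D)$-Lipschitz function with values in $[0,1]$ that equals 1 within distance $D/4$ of $X_D$ and vanishes at distance at least $D/2$. In $L^2(\nu)\oplus L^2(\nu)\oplus\mathbb R$ put

$$\alpha(v)=R\Big(\omega_v,\ -\frac{2\omega_vh_v}{D},\ \frac1{D^2}\int\omega_vh_v^2\,d\nu\Big),\qquad\beta_D(z)=\frac{\chi_D(z)}R\big(h_z^2,\ Dh_z,\ D^2\big).$$

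Since $R\le D/4$, equation (13) gives (i) for $v\in X_D$. By (12) and Hölder's inequality, $|\alpha(v)|\le CR$, $|\beta_D(z)|\le CD^2/R$, and $\beta_D$ is $(CD/R)$-Lipschitz.

Use mutually orthogonal spaces for the different values of $D$, and let $\beta$ be the direct sum of the $\beta_D$. As $D^2\le CR^2\log n$, part (ii) follows after moving a constant factor from $\alpha$ to $\beta$.

In (iii), only those $D$ contribute for which $\chi_D(z)$ or $\chi_D(z')$ is nonzero. Suppose that $\chi_D(z)\ne0$, so that $|z-v|<D/2$ for some $v\in X_D$. If $D=4R$, then $\operatorname{dist}(z,X)<2R$. Otherwise (7) gives $(D/R)^2\le8\rho(z,D)$, because $N(v,2D)\le N(z,4D)$ and $N(v,D)\ge N(z,D/2)$. Adding the squared Lipschitz constants proves (iii). □

The indicator in (iii) cannot be summed over arbitrarily many levels. The last lemma deals with the levels at which $P$ hardly grows. For $z\in P$ and a power $s$ of 8, let $\eta_s(z)$ be the least $t\ge0$ with $N(z,t)>\frac12N(z,20s)$. Call $z$ *$s$-heavy* if $\eta_s(z)\le s$.

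**Lemma 5** *(i) For every $z\in P$ we have $\sum_s(\eta_s(z)/s)^2\le C\log n$.*

*(ii) There is a set $\Gamma_s\subseteq P$, with mutual distances greater than $19s$, such that $\operatorname{dist}(z,\Gamma_s)\le2\eta_s(z)$ for every $s$-heavy $z$.*

**Proof.** Group the values of $s$ according to $k=\lfloor\log_2N(z,20s)\rfloor$, and let $t_k$ be the least $t\geq 0$ with $N(z,t)\ge2^k$. Within a group $\eta_s(z)\le t_k\le20s$, so the group contributes at most a bounded geometric sum. This proves (i).

Let $z,z'$ be $s$-heavy with $|z-z'|\le19s$. The balls of radii $\eta_s(z)$ about $z$ and $\eta_s(z')$ about $z'$ lie in the intersection of the two balls of radius $20s$. Each contains more than half of the points of $P$ in that intersection. So they meet, and $|z-z'|\le\eta_s(z)+\eta_s(z')\le2s$. Being within $19s$ is therefore an equivalence relation on the $s$-heavy points. Form $\Gamma_s$ by choosing from each class a point that minimizes $\eta_s$. □

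**Proof of Theorem 1.** (a) Let $A$ be the supremum of $Q(p)$ over all Hilbert-valued maps covered by $r$. It is finite, since all edge lengths are bounded. Fix such a map $p$. We may assume that it takes values in $\mathbb R^n$, and we let $P$ be its image.

Call a vertex $x$ with $r_x=s>0$ *anchored* if some $s$-heavy point lies within $4s$ of $p_x$. In that case choose $q_x\in\Gamma_s$ with $|q_x-p_x|\le6s$. For every other vertex put $q_x=p_x$. Then $q$ takes values in $P$ and is covered by $13r$, and

$$Q(p)\le2Q(q)+2\|p-q\|^2\le2Q(q)+72\|r\|^2. \tag{14}$$

We construct the maps required in Lemma 2. For a level $s$, apply Lemma 4 with $R=16s$ and $X=P$. Composing the two resulting maps with $q$ gives $\tilde a^s$ and $\tilde b^s$.

Next let $\alpha,\beta$ be given by Lemma 4 with $R=2s$ and

$$X=\{p_x:\ r_x=s,\ x\text{ not anchored}\}.$$

Put $d_s(z)=\min\{\operatorname{dist}(z,\Gamma_s),8s\}$. For $y\in V$ and for $x$ with $r_x=s$ define

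$$b^s_y=\big(\beta(q_y),\ d_s(q_y)^2/s\big),\qquad a^s_x=\begin{cases}(\alpha(q_x),0)&\text{if $x$ is not anchored,}\\ (0,s)&\text{if $x$ is anchored,}\end{cases}$$

and let $a^s$ vanish elsewhere.

Let $y$ be a neighbour of $x$ with $r_y<r_x=s$. Then $|q_y-p_x|\le s+6s/8\le2s$. If $x$ is not anchored, Lemma 4(i) gives $\langle a^s_x,b^s_y\rangle=|q_x-q_y|^2$. If $x$ is anchored, then $|q_y-q_x|\le8s$. So $q_x$ is the point of $\Gamma_s$ nearest to $q_y$, and the same identity holds. Thus Lemma 2 applies with $B=C\log n$.

It remains to bound $\sum_sQ(b^s)$. A point $z\in P$ with $\operatorname{dist}(z,X)<4s$ is not $s$-heavy. Hence the indicator in Lemma 4(iii) is at most $(\eta_s(z)/s)^2$. The function $d_s$ is 1-Lipschitz and satisfies $d_s\le8\eta_s$ on $P$, so

$$|d_s(z)^2-d_s(z')^2|\le8(\eta_s(z)+\eta_s(z'))\,|z-z'| .$$

By (11) and Lemma 5(i) we conclude that

$$\sum_s|b^s_x-b^s_y|^2\le C\log n\,|q_x-q_y|^2\qquad\text{for all } x,y\in V.$$

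The direct sum of the maps $b^s$ is therefore covered by $C\sqrt{\log n}\;r$, and so $\sum_sQ(b^s)\le CA\log n$. Combining Lemma 2 with (14) and taking the supremum over $p$, we obtain

$$A\le C\|r\|\sqrt{A\log n}+C\log n\,\|r\|^2 .$$

This implies (a).

(b) Now let $A$ be the supremum over real-valued maps covered by $r$. The number of levels is $K\le C\log(2/\varepsilon)$. For a level $s$ put $h_i(y)=\tau_{s,i}(p_y)$, and let $b^s_y\in\mathbb R^{12}$ consist of the four blocks $(h_i(y)^2/s,\ h_i(y),\ s)$.

For each $x$ choose $i$ by (5) with $\ell=s$ and $t_0=p_x$. Let $a^s_x$ equal $(s,\,-2h_i(x),\,h_i(x)^2/s)$ in block $i$ and zero in the other blocks. Then $\langle a^s_x,b^s_y\rangle=(p_x-p_y)^2$ whenever $|p_x-p_y|\le s$.

After rescaling by a constant, Lemma 2 applies with $q=p$, $\tilde a^s=a^s$, $\tilde b^s=b^s$ and $B=C$. Each coordinate of $b^s$ is covered by $Cr$, so $Q(b^s)\le CA$. Hence $A\le C\|r\|\sqrt{KA}+C\|r\|^2$, which implies (b). □

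## 3 Removing negative weights

Let $\mathcal W$ be the set of nonnegative edge weightings $w$ with $\sum_yw_{xy}\le m_x$ for all $x$, and write $L_w$ for the Laplacian of $w$. We use the following form of the duality for fastest mixing chains [15, 16].

**Lemma 6** *Let $L_0$ be a symmetric matrix indexed by $V$, and let $K>0$. Suppose that*

$$\sum_{x,y}(L_0)_{xy}\langle p_x,p_y\rangle\le K\|r\|^2$$

*whenever $r$ covers $p:V\to\mathbb R^n$. Then $L_0\preceq2KL_w$ for some $w\in\mathcal W$.*

**Proof.** Let $Y\succeq0$ have trace 1, and write it as the Gram matrix of a map $p$. By linear programming duality,

$$\max_{w\in\mathcal W}\operatorname{tr}L_wY=\min\Big\{\sum_xm_xt_x:\ t\ge0,\ t_x+t_y\ge|p_x-p_y|^2\text{ for } xy\in E\Big\}.$$

For an optimal $t$, the function $r=\sqrt{2t}$ covers $p$. Hence $\max_w\operatorname{tr}(2KL_w-L_0)Y\ge0$. By the minimax theorem, one $w\in\mathcal W$ works for all $Y$. □

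**Theorem 7** *Let $L$ be the Laplacian of a real edge weighting of a graph of order $n\ge2$, and suppose that $0\preceq L\preceq M$. There is a nonnegative weighting of the same graph whose Laplacian $L'$ satisfies*

$$L\preceq L'\preceq(C\log n)\,M .$$

*In particular, every positive semidefinite $L$ is dominated by such an $L'$ with $\lambda_n(L')\le C\log n\,\lambda_n(L)$.*

**Proof.** Apply Theorem 1(a) and Lemma 6, and note that $L_w\preceq2M$ for $w\in\mathcal W$. For the last statement, with $L\neq0$, take $M=\lambda_n(L)I$. □

The best $L'$ is the solution of a semidefinite program.

The hypothesis $L\succeq0$ cannot be omitted. For odd $n$, give half of the edges of a star the weight $n^{-1/2}$ and the other half the weight $-n^{-1/2}$. Then $\|L\|\le2$. A dominating nonnegative weighting must give at least $n^{-1/2}$ to every positive edge, so its Laplacian has norm at least $(n-1)/(2\sqrt n)$.

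If only the spectral gap is to be preserved, the loss can be made independent of $n$. Put

$$\operatorname{Var}p=\min_z\sum_xm_x|p_x-z|^2 ,$$

which is a quadratic form in $p$. In the next two statements we assume (3) and, for some $0<\delta\le1$,

$$Q(f)\ge\delta\operatorname{Var}f\qquad\text{for all } f:V\to\mathbb R. \tag{15}$$

**Lemma 8** *If $r$ covers $f:V\to\mathbb R$, then $\delta\operatorname{Var}f\le C\log(2/\delta)\|r\|^2$.*

**Proof.** We use Maz'ya's truncation method [13]. Subtract a median and treat the positive and negative parts separately. It then suffices to bound $\delta\|f\|^2$ when $f\ge0$ is supported on at most half of the total mass. Every function $h$ with such a support satisfies $\operatorname{Var}h\ge\|h\|^2/2$.

For $i\in\mathbb Z$ put $T_i=\{f>2^i\}$ and $f_i=\min\{(f-2^i)_+,2^i\}$. Let $\Sigma=\sum_i4^im(T_i)$, where $m(T)=\sum_{x\in T}m_x$. Then $\|f\|^2\le3\Sigma<\infty$, and (15) gives

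$$\sum_iQ(f_i)\ge\frac\delta2\sum_i4^im(T_{i+1})=\frac\delta8\,\Sigma .$$

Let $r^i_x$ be the length of $[f_x-r_x,f_x+r_x]\cap[2^i,2^{i+1}]$. Then $r^i$ covers $f_i$, and $\sum_i\|r^i\|^2\le4\|r\|^2$.

Let $0<\varepsilon<1$. Change every value $r^i_x<\varepsilon2^i$ to $\varepsilon2^i$ if $x\in T_i$, and to 0 otherwise. The result still covers $f_i$, since every edge on which $f_i$ varies meets $T_i$. Its nonzero values lie in $[\varepsilon2^i,2^i]$. Theorem 1(b) now gives

$$\frac\delta8\,\Sigma\le C\log(2/\varepsilon)\big(4\|r\|^2+\varepsilon^2\Sigma\big).$$

Taking $\varepsilon=c\delta$ with $c$ small, we absorb the last term into the left-hand side. □

**Theorem 9** *Assume (3) and (15), and let $G$ have maximum degree $\Delta$. There is a $w\in\mathcal W$ such that*

$$f^tL_wf\ge\frac{c\,\delta}{\log(2/\delta)\log(2\Delta)}\operatorname{Var}f\qquad\text{for all } f:V\to\mathbb R .$$

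**Proof.** We use the Gaussian projection of [10, 12, 15]. Let $r$ cover $p:V\to\mathbb R^n$, and put $f_x=\langle\xi,p_x\rangle$. Let $r'_x$ be the largest value of $|f_x-f_y|$ over the neighbours $y$ with $r_y\le r_x$, or 0 if there are none. Then $r'$ covers $f$, and $\mathbb E\,(r'_x)^2\le C\log(2\Delta)r_x^2$. Since $\mathbb E\operatorname{Var}f=\operatorname{Var}p$, Lemma 8 gives

$$\delta\operatorname{Var}p\le C\log(2/\delta)\log(2\Delta)\|r\|^2 .$$

Apply Lemma 6 to the matrix of the form $\operatorname{Var}$. □

**Corollary 10** *Inequality (2) holds for every connected graph of order $n\ge2$.*

**Proof.** Let $L$ attain $\gamma_\pm$, normalized so that $\lambda_n(L)=1$. Take $M=I$ and $\delta=1/\gamma_\pm$. Theorems 7 and 9 give the first and third terms of (2).

For the second term, replace all negative weights by zero to obtain $L'\succeq L$. Each row of $L$ has Euclidean norm at most 1. So the weighted degrees of $L'$ are at most $\sqrt\Delta$, and $\lambda_n(L')\le2\sqrt\Delta$. □

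When $\gamma_\pm\ge2$, the ratio of the separator bounds (1) for $\gamma_\pm$ and for $\gamma_+$ lies between $\gamma_+/\gamma_\pm$ and $4\gamma_+/\gamma_\pm$. In this range, negative weights improve the separator bound by at most a factor $O(\log n)$.

## 4 Averaging and ground states

Let $J=uu^t$. We say that a matrix is *supported on $G$* if its nonzero off-diagonal entries lie on edges. The following statement compares the averaging problem of [17] with the mixing problem of [1].

**Corollary 11** *Let $W$ be a real matrix supported on a connected graph of order $n\geq2$. Suppose that $Wu=W^tu=u$ and $\|W-J/n\|\le1-\delta$, where $\delta>0$. Then some symmetric stochastic matrix $P$ supported on the same graph satisfies*

$$\|P-J/n\|\le1-\frac{c\,\delta}{\min\{\log n,\sqrt\Delta\}} .$$

**Proof.** The Laplacian $I-(W+W^t)/2$ shows that $\gamma_\pm\le2/\delta$. Let $L'$ attain $\gamma_+$, put $P=I-L'/\lambda_n(L')$, and use (2). □

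Vertex masses allow us to treat arbitrary Hermitian matrices. Let $H$ be Hermitian of order $n$, with eigenvalues $E_1<E_2\le\dots\le E_n$, and put $\delta=(E_2-E_1)/(E_n-E_1)$. Let $\psi$ be a unit eigenvector for $E_1$, and let $\pi_x=|\psi_x|^2$. We assume that $\pi$ is positive. Otherwise one passes to the principal submatrix on its support, which by interlacing does not decrease $\delta$. Let $G$ be the graph of the nonzero off-diagonal entries of $H$.

**Corollary 12** *(a) There is a discrete-time Markov chain supported on $G$, reversible with respect to $\pi$, whose spectral gap is at least*

$$\frac{c\,\delta}{\min\{\log n,\ \log(2/\delta)\log(2\Delta)\}} .$$

*(b) The Metropolis chain, with transition probabilities $\Delta^{-1}\min\{1,\pi_y/\pi_x\}$ on the edges of $G$, has spectral gap at least $c\,\delta/(\Delta\log(2/\delta))$.*

**Proof.** Let $\Psi=\operatorname{diag}(\psi)$, and let $L$ be the entrywise real part of $\Psi^*(H-E_1I)\Psi/(E_n-E_1)$. This is a Laplacian supported on $G$, and it satisfies (3) and (15) with $m=\pi$. Every $w\in\mathcal W$ defines a reversible chain with transition probabilities $w_{xy}/\pi_x$ and Dirichlet form $f^tL_wf$. So (a) follows from Theorems 7 and 9.

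For (b), given $f$, let $r_x$ be the largest value of $|f_x-f_y|$ over the neighbours $y$ with $\pi_y\ge\pi_x$, or 0 if there are none. Then $r$ covers $f$, and

$$\|r\|^2\le2\sum_{xy\in E}\min\{\pi_x,\pi_y\}(f_x-f_y)^2 .$$

The right-hand side is $2\Delta$ times the Dirichlet form of the Metropolis chain. Apply Lemma 8. □

Bravyi, Gosset and Liu [3] bounded the Metropolis gap using a parameter that involves ratios of entries of $\psi$. The fixed-node chain of Bravyi, Carleo, Gosset and Liu [2] retains the gap of $H$, but runs in continuous time with rates that can be very large. Isoperimetric inequalities for ground states [5], combined with a Cheeger inequality, give bounds quadratic in $\delta$. The bounds of Corollary 12 are independent of $\psi$ and linear in $\delta$ up to a logarithm.

## 5 Performance of the bounds

We now construct graphs that attain (2). A torus of expanders is joined to $K$ classes of additional vertices. Class $k$ has density $4^{-k}$ and reaches $2^k$ times as far as the edges of the torus. With nonnegative weights, each class can add only a fixed amount to $\lambda_2$. With real weights, class $k$ can add $k$ times as much, because its negative contribution is absorbed by the preceding classes.

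### 5.1 A trigonometric polynomial

**Lemma 13** *For each $d\ge1$ there is an even real trigonometric polynomial $g$ on $\mathbb R^d$, with frequencies in $\{z\in\mathbb Z^d:|z|\le3\sqrt d\}$, such that*

$$c\min\{1,d|\theta|^2\}\le g(\theta)\le\min\{1,d|\theta|^2\}\qquad\text{for }\theta\in[-\pi,\pi]^d .$$

**Proof.** Put $\sigma(t)=(\sin t/t)^2$ and $\chi(\theta)=\prod_i\sigma(\theta_i/2)$. Recall that $\sum_{z\in\mathbb Z^d}\chi(\theta+2\pi z)=1$. Define

$$g(\theta)=\sum_{z\in\mathbb Z^d}\chi(\theta+2\pi z)\Big(1-\sigma\big(\sqrt d\,|\theta+2\pi z|\big)\Big).$$

The stated bounds follow from $c\min\{1,t^2\}\le1-\sigma(t)\le\min\{1,t^2/3\}$, from $|\theta+2\pi z|\ge|\theta|$, and from $1-\chi(\theta)\le|\theta|^2/12$.

The integrable function $\chi(\theta)\sigma(\sqrt d\,|\theta|)$ extends to an entire function bounded by $\exp(3\sqrt d\,|\operatorname{Im}\theta|)$. By the Paley–Wiener theorem, its Fourier transform vanishes outside the ball of radius $3\sqrt d$. So do the Fourier coefficients of its periodization $1-g$. □

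For $d=1$ one can simply take $g(\theta)=\sin^2(\theta/2)$.

### 5.2 The construction

**Theorem 14** *For all integers $d,K\ge1$ there is a connected graph with*

$$n\le2\cdot4^K\big(2^K\lceil\sqrt d\,\rceil\big)^d,\qquad\Delta\le C^dK^2,\qquad\gamma_\pm\le\frac{C\,4^K}{K^2},\qquad\gamma_+\ge\frac{c\,d\,4^K}{K}.$$

**Proof.** Let $X$ be the vertex set of the 8-regular Margulis–Gabber–Galil multigraph on $\mathbb Z_{2^K}\times\mathbb Z_{2^K}$. Its Laplacian $L_X$ has norm at most 16 and second eigenvalue at least $8-5\sqrt2>1/2$; see [9, Section 8].

For $1\le k\le K$ take a new set $H_k$ of $4^{K-k}$ elements. Choose sets $U_h\subset X$ with $|U_h|=k^2$ for $h\in H_k$, all of them pairwise disjoint. This is possible since $\sum_kk^24^{-k}<1$. Let $u_h$ be the indicator vector of $U_h$, and $e_h$ the unit vector of $h$.

Put $N=2^K\lceil\sqrt d\,\rceil$, and let $B_k$ be the convolution operator on $\mathbb Z_N^d$ with symbol $g_k=g(2^k\theta)\in[0,1]$. Let $\varepsilon\le1/10$ be a positive absolute constant, to be fixed below. On $V=\mathbb Z_N^d\times(X\cup H_1\cup\dots\cup H_K)$ define

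$$\begin{aligned}L={}&I\otimes L_X+B_0\otimes I_X\\&+\sum_{k=1}^K\sum_{h\in H_k}\Big[I\otimes\big(e_he_h^t+k^{-2}\operatorname{diag}(u_h)\big)-k^{-2}(I-\varepsilon kB_k)\otimes(e_hu_h^t+u_he_h^t)\Big].\end{aligned}$$

This real symmetric matrix has zero row sums, since $g(0)=0$. Let $G$ be the graph of its nonzero off-diagonal entries. The bound on $n$ is immediate. The ball of radius $3\sqrt d$ contains at most $C^d$ lattice points, which gives the bound on $\Delta$.

*Real weights.* The Fourier transform splits $L$ into real symmetric blocks $L_\theta$, where $\theta\in(2\pi/N)\mathbb Z^d\cap(-\pi,\pi]^d$. For a real vector $z$, let $\mu_h$ be its mean on $U_h$, and let $z_X$ be its restriction to $X$. Then

$$z^tL_\theta z=z_X^tL_Xz_X+g_0|z_X|^2+\sum_k\sum_{h\in H_k}\Big(z_h^2-2(1-\varepsilon kg_k)z_h\mu_h+k^{-2}\sum_{x\in U_h}z_x^2\Big).$$

We have $|1-\varepsilon kg_k|\le k$ and $k^2\mu_h^2\le\sum_{x\in U_h}z_x^2$. It follows that $\|L\|\le19$. Putting $y_h=z_h-(1-\varepsilon kg_k)\mu_h$, we also get

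$$|z|^2\le3|z_X|^2+2\sum_hy_h^2. \tag{16}$$

The term belonging to $h$ in $z^tL_\theta z$ is at least $y_h^2+(2\varepsilon kg_k-\varepsilon^2k^2g_k^2)\mu_h^2$. Write $z_X=au+v$ with $v\perp u$, and let $v_h$ be the mean of $v$ on $U_h$. Since $a^2/2-v_h^2\le\mu_h^2\le2a^2+2v_h^2$, this term is at least

$$y_h^2+(\varepsilon kg_k-2\varepsilon^2k^2g_k^2)a^2-\tfrac14k^2v_h^2 .$$

The sets $U_h$ are disjoint, so the numbers $k^2v_h^2$ add up to at most $|v|^2$. Therefore

$$z^tL_\theta z\ge\tfrac14|v|^2+\sum_hy_h^2+4^Ka^2S(\theta),\qquad S(\theta)=g_0+\sum_{k=1}^K4^{-k}(\varepsilon kg_k-2\varepsilon^2k^2g_k^2). \tag{17}$$

For $\theta=0$ we have $S(0)=0$. By (16) and (17), this block is positive semidefinite, and its form is at least $|z|^2/12$ on the hyperplane $a=0$.

For $\theta\ne0$ let $j\ge0$ be the least integer with $2^j\sqrt d\,|\theta|\ge1$. Then $j\le K$. Lemma 13 gives $c\,4^{k-j}\le g_k\le4\cdot4^{k-j}$ for $0\le k\le j$. Using $g_k\le1$ for larger $k$, we find

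$$g_0+\varepsilon\sum_k4^{-k}kg_k\ge c\,\varepsilon(j+1)^24^{-j},\qquad\sum_k4^{-k}k^2g_k^2\le C(j+1)^24^{-j},$$

with constants independent of $\varepsilon$. Fixing $\varepsilon$ small enough, we obtain

$$S(\theta)\ge c(j+1)^24^{-j}\ge cK^24^{-K}.$$

By (16) and (17), $L$ is positive semidefinite and $\lambda_2(L)\ge cK^24^{-K}$. Hence $G$ is connected, and the bound on $\gamma_\pm$ follows.

*Nonnegative weights.* Let $w\ge0$ be a weighting of $G$ with $\lambda_n(L_w)=1$, so that all weighted degrees are at most 1. Send every vertex with torus coordinate $t\in\mathbb Z_N^d$ to

$$\big(e^{2\pi\mathrm it_1/N},\dots,e^{2\pi\mathrm it_d/N}\big)\in\mathbb C^d .$$

This map has mean zero, and each of its values has squared length $d$.

The edges inside $\mathbb Z_N^d\times X$ have total weight at most $N^d4^K$ and length at most $6\pi2^{-K}$. The edges meeting $\mathbb Z_N^d\times H_k$ have total weight at most $N^d4^{K-k}$ and length at most $6\pi2^{k-K}$. By Rayleigh's principle,

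$$\lambda_2(L_w)\cdot d\,N^d4^K\le36\pi^2(K+1)N^d .$$

This proves the bound on $\gamma_+$. □

### 5.3 The largest gain from negative weights

**Corollary 15** *For all $n,\Delta\ge2$, the maximum of $\gamma_+(G)/\gamma_\pm(G)$ over connected graphs of order between 2 and $n$ and maximum degree at most $\Delta$ is*

$$\Theta\big(\min\{\log n,\sqrt\Delta\}\big).$$

**Proof.** The upper bound is Corollary 10. For $d=1$, Theorem 14 gives a graph with at most $2\cdot8^K$ vertices, degrees at most $CK^2$, and $\gamma_+/\gamma_\pm\ge cK$. Choose $K$ as large as $n$ and $\Delta$ permit. If no $K\ge1$ is permitted, then $\min\{\log n,\sqrt\Delta\}$ is bounded, and $\gamma_+\ge\gamma_\pm$ suffices. □

In particular, the factor $\log n$ in Theorem 7 is best possible up to a constant, even if one asks only for $\lambda_2(L')\ge\lambda_2(L)$.

The third term of (2) is attained as well. For $d\ge\log K$, the graphs of Theorem 14 have $\log(2\gamma_\pm)\le CK$ and $\log(2\Delta)\le Cd$, while $\gamma_+/\gamma_\pm\ge c\,dK$.
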